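# The level of wild bootstrap comparisons of curves and surfaces: error rates, and an exact test for bounded errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression curves and surfaces are often compared through the $L_2$ distance between spline fits, calibrated by the wild bootstrap. The level of such tests is studied for two groups with different designs and independent, non-identically distributed errors.

First, the leading term of the level error is found for $n$ observations and a polynomially growing number $K$ of basis functions, under regular designs, sub-exponential errors and a fixed number of resamples. If the approximation bias is negligible and the variances differ by a factor below two, the error has exact order $\min(1,K^{3/2}/n)$ for every bounded multiplier law.

Second, a randomized modification is constructed whose level is exactly $\alpha$ for every sample size, every design and every statistic computed from its local contrasts. Exactness requires centered errors with a known bound, and a common function that is piecewise polynomial on a known partition. It requires no symmetry. Explicit remainders cover unbounded errors and general smooth functions. Under regular random designs, the modified $L_2$ test has asymptotically the same p-value as the original statistic calibrated with known variances, under the null and under local alternatives.

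**Keywords:** Comparison of nonlinear functions, Exact tests, Higher-order accuracy, Symmetrization, Wild bootstrap

## 1. Introduction

A natural way to decide whether two groups share a regression function is to fit each group and measure the distance between the fits. The null distribution of that distance depends on both designs and on all the error distributions, so it is usually approximated by the wild bootstrap. Zhao, Bakoyannis, Lourens and Tu [1] developed this approach for spline curves and surfaces. Their consistency theorem takes the asymptotic level of the bootstrap as a hypothesis, and their evidence on the finite-sample level comes from simulation. It remains to ask how far the level is from its nominal value, and whether the discrepancy can be removed without losing power.

Theorem 1 answers the first question for least squares splines, without a Cramér condition on the errors or the multipliers. When the bias is negligible and the variances differ by a factor below two, the error has order $\min(1,K^{3/2}/n)$. The theorem also isolates the effect of the multipliers. If the true errors are resampled, Mammen's two-point law leaves an error of order $K/n$. Random signs leave at most $\sqrt K/n$, up to logarithms, even for skewed errors.

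Our main result answers the second question. Sign flipping is exact for symmetric variables, and we show that symmetry can be created without knowing the distributions. A sum of $k$ independent centered variables in $[-1,1]$ can be made *exactly* symmetric by a perturbation of variance $O(k^{2/3})$ (Theorem 2). Applying this to local contrasts between the groups gives a test that is exact for bounded errors and piecewise polynomial null functions (Theorem 3). Any smoother may be applied to the contrasts, including one tuned by generalized cross-validation. For the spline statistic of [1] and regular random designs, no local power is lost asymptotically (Theorem 4). Proofs are given in the appendices.

## 2. Existing methods for calibrating the comparison

### 2.1. Asymptotic validity

Härdle and Mammen [2] proved consistency of the wild bootstrap for an $L_2$ statistic, and Mammen [3] treated linear models of growing dimension. Dette and Neumeyer [4, 5] used the method to compare curves. Recent validity results for related statistics include [6, 7]. Anatolyev and Sølvsten [8] developed an asymptotic alternative for heteroscedastic models with very many regressors.

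### 2.2. Higher-order accuracy

Hall and Hart [9] obtained a level error of order $n^{-2}$ for a particular statistic, with common design points and identically distributed errors within groups. Gao and Gijbels [10] derived Edgeworth expansions for kernel tests. Zhilova [11] and Fang and Koike [12] bounded the bootstrap error for Euclidean norms in growing dimension. Optimal rates for a fixed degenerate $U$-statistic kernel are due to Bentkus and Götze [13].

For $t$ statistics, the choice of multiplier $V$ is analyzed in [14, 15]. A standardized multiplier satisfies $EV^4\ge 1+(EV^3)^2$, so it cannot preserve both the third and the fourth moment of a skewed error.

Our proof of Theorem 1 combines the method of cumulants [16] with Götze's differencing argument [17].

### 2.3. Finite-sample methods

Some restriction on the tails is necessary for a nontrivial test of a mean [18]. For bounded data, finite-sample valid procedures were given by Romano and Wolf [19], Gossner and Schlag [20], and Waudby-Smith and Ramdas [21]. Those procedures concern a mean or a regression coefficient and are generally conservative.

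Several ideas behind our construction have precedents. Random weights were used to improve normal approximation by Csörgő and Nasari [22] and by Klartag and Sodin [23]. Kagan et al. [24] studied the symmetrization of a known distribution by independent noise. Characteristic functions that have compact support, or that agree on an interval, are classical [25]. To our knowledge, distribution-free exact symmetrization at vanishing relative cost is new.

## 3. Level of the comparison procedures

Consider the model
$$Y_i=g_1(x_i)+\epsilon_i\quad(i\in I_1),\qquad Y_i=g_2(x_i)+\epsilon_i\quad(i\in I_2),$$
with $n$ observations in total and $x_i\in[0,1]^d$. The errors are independent and have mean zero. The hypothesis is $H_0:g_1=g_2=g$. The design is fixed except in Section 3.2.3.

Let $\mathcal S$ be the space of tensor-product splines of fixed order $m$ on a regular grid of cubes, and let $K=\dim\mathcal S$. Write $X_1,X_2$ for the B-spline design matrices of the groups, and put
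$$R_1=X_1'X_1,\quad R_2=X_2'X_2,\quad H=X_1R_1^{-1}X_1',\quad S=[\,H,\ -X_1R_2^{-1}X_2'\,].$$
Up to scale, the statistic of [1] is
$$T=\sum_{i\in I_1}\{\hat g_1(x_i)-\hat g_2(x_i)\}^2=\|SY\|^2=Y'AY,\qquad A=S'S=(a_{ij}).$$
Let $P=(p_{ij})$ be the hat matrix of the pooled spline fit. With $\sigma_i^2=E\epsilon_i^2$, put $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $\tau^2=2\operatorname{tr}\{(A\Sigma)^2\}$. The positive constants $c,C$ may change between occurrences.

### 3.1. The standard wild bootstrap

The standard procedure recomputes $T$ from the samples $PY+V^{(b)}\circ(I-P)Y$, $b=1,\dots,B$, where $\circ$ is the entrywise product. It rejects when $T$ exceeds the $j_\alpha$th smallest bootstrap value, where $j_\alpha=(1-\alpha)(B+1)$ is an integer. Denote its null rejection probability by $\alpha_n$. We use the following conditions.

**C1.** For a constant $C_0$ and all $i$, $E\exp(|\epsilon_i|/C_0)\le2$ and $\sigma_i^2\ge1/C_0$.

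**C2.** The eigenvalues of $(K/n)R_1$ and $(K/n)R_2$ are bounded away from zero and infinity.

**C3.** The multipliers are independent copies of a fixed bounded variable $V$ with $EV=0$ and $EV^2=1$.

**C4.** $B$ and $\alpha\in(0,1/2)$ are fixed, and $n^c\le K\le n^{1-c}$ for some $c>0$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $Z_*$ be the $j_\alpha$th smallest of $B$ independent standard normal variables. Define $\Psi(\delta)=E\Phi(\delta-Z_*)$, so that $\Psi(0)=\alpha$, and put
$$\rho=\min_{f\in\mathcal S}\|g-f\|_\infty,\qquad \delta_n=\frac1\tau\sum_i a_{ii}\Big(2p_{ii}\sigma_i^2-\sum_jp_{ij}^2\sigma_j^2\Big).$$

**Theorem 1.** *Assume $H_0$ and C1–C4.*

*(a) We have $\delta_n=O(K^{3/2}/n)$ and*
$$\alpha_n=\Psi(\delta_n)+O\Big(\frac{n\rho^2}{\sqrt K}+\frac Kn\log^Cn\Big).$$
*If $\rho=o(K/n)$ and $\max_i\sigma_i^2/\min_i\sigma_i^2$ is at most a constant smaller than 2, then*
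$$\alpha_n-\alpha\asymp\min(1,K^{3/2}/n).$$

*(b) If $g\in\mathcal S$ and the residuals $(I-P)Y$ are replaced by the true errors, then*
$$\alpha_n-\alpha=-\{c_*+o(1)\}(EV^4-1)\frac{\sum_ia_{ii}^2E\epsilon_i^4}{\tau^2}+O\Big(\frac{\sqrt K}n\log^Cn\Big),$$
*where $c_*=E\{Z_*\phi(Z_*)\}/2>0$. The first term has exact order $K/n$ unless $V$ is a random sign, in which case it vanishes.*

Thus the level hypothesis in [1] holds under C1–C4 when $K=o(n^{2/3})$ and $n\rho^2=o(\sqrt K)$. Under the additional conditions in (a), the level tends to one if $K/n^{2/3}\to\infty$.

The curve simulations in [1] use cubic splines with $K\asymp n^{1/3}$. If $g$ has three bounded derivatives and the variance condition holds, this choice gives an error of exact order $n^{-1/2}$. Part (b) shows that knowing the errors would still leave a polynomial error with Mammen's multipliers, for which $EV^4=2$.

### 3.2. An exact wild bootstrap

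#### 3.2.1. Symmetrizing a sum of unknown distribution

The standard procedure attaches multipliers only to the resamples. We also attach them to the observed sum. These multipliers are usually close to one, and their rare large values cancel the asymmetry.

Let $D$ have density proportional to $\{\sin(x/6)/x\}^6$. This law is symmetric and has a finite fourth moment. Its characteristic function vanishes outside $[-1,1]$.

**Theorem 2.** *(a) There are absolute constants $\theta_0\in(0,1]$ and $C$ such that, for every $\theta\in(0,\theta_0]$, some random variable $U$ satisfies*
$$E\sin(sU)=s\quad(|s|\le\theta),\qquad EU=1,\qquad \operatorname{Var}U\le C\theta,\qquad EU^4\le C/\theta. \tag{1}$$
*Let $Z_1,\dots,Z_k$ be any independent centered vectors in $\mathbb R^q$ with $\|Z_j\|_1\le\lambda$. Let $U_1,\dots,U_k$ be copies of $U$ and let $\mathbf D$ be a vector of $q$ copies of $D$, all independent of each other and of the $Z_j$. Then*
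$$W=\sum_{j=1}^kU_jZ_j+\frac\lambda\theta\mathbf D$$
*has the same distribution as $-W$. For $q=1$ and $\theta=\theta_0k^{-1/3}$,*
$$E\Big(W-\sum_jZ_j\Big)^2\le C\lambda^2k^{2/3}.$$

*(b) The exponent $2/3$ is optimal for schemes of this form. Suppose that i.i.d. multipliers $\tilde U_j$ of mean one and an independent variable $\tilde D$ make $\tilde W=\sum_j\tilde U_jZ_j+\tilde D$ symmetric for all independent centered $Z_j\in[-1,1]$. Then $E(\tilde W-\sum_jZ_j)^2\ge ck^{2/3}$ when the $Z_j$ are random signs.*

The law of $U$ is given explicitly in Appendix B.

#### 3.2.2. The comparison procedure

Choose $L>0$, $\theta\in(0,\theta_0]$, an integer $k\ge1$ and a fixed order $m'\ge m$. A *local polynomial* means a polynomial of degree less than $m'$ in each variable.

**Step 1.** Partition $[0,1]^d$ into $G$ cells. Split the observations in each cell at random into $k$ blocks whose sizes differ by at most one.

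**Step 2.** Let $w_c$ be the weight vector for which $w_c'Y$ is the group 1 mean minus the group 2 mean in cell $c$. Set $w_c=0$ if a group is absent. Restrict $w_c$ to block $j$, and let $\gamma_{cj}$ be its residual after least squares projection on the local polynomials at the points of that block. Put
$$Z_{cj}=\gamma_{cj}'Y,\qquad\lambda_c=L\max_j\|\gamma_{cj}\|_1.$$

**Step 3.** Draw independent copies $U_{cj}$ of $U$ and $D_c$ of $D$, and form
$$W_c=\sum_jU_{cj}Z_{cj}+(\lambda_c/\theta)D_c.$$

**Step 4.** Choose a statistic $F$ of $W=(W_1,\dots,W_G)$. Compute $F(W)$ and $F(s^{(b)}\circ W)$, $b=1,\dots,B$, where the $s^{(b)}$ are independent vectors of independent random signs.

**Step 5.** Rank the $B+1$ values in decreasing order, breaking ties at random. The p-value $\hat p$ is the rank of $F(W)$ divided by $B+1$.

The vector $W$ serves as a regression data set for $g_1-g_2$. The function $F$ may depend on the design and may include any tuning based on its argument, such as cross-validation or a maximum over numbers of knots.

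Let $\rho_G$ be the uniform distance from $g$ to the functions that are local polynomials on every cell.

**Theorem 3.** *Assume $H_0$. For every design, all independent centered errors, every measurable $F$ and every $\alpha\in(0,1)$ that is a multiple of $1/(B+1)$,*
$$|\Pr(\hat p\le\alpha)-\alpha|\le\frac2L\sum_{i=1}^nE\big[|\epsilon_i|1\{|\epsilon_i|>L\}\big]+C\,\frac{\theta k\sqrt G\,\rho_G}{L},$$
*where $C$ is absolute. In particular, if $|\epsilon_i|\le L$ for all $i$ and $g$ is a local polynomial on every cell, then*
$$\Pr(\hat p\le\alpha)=\alpha.$$

When the cells refine the knot grid, the exact statement covers every $g\in\mathcal S$.

For unbounded errors, one can take congruent cubes with $n/G\asymp\log^9n$, together with $L=\log^2n$, $k\asymp\log^8n$ and $\theta\asymp1/\log n$. Under C1 the first remainder is then smaller than every power of $1/n$. If $g$ has Hölder smoothness $\beta\le m'$, the second is $O(n^{1/2-\beta/d}\log^Cn)$. For a curve with four bounded derivatives and $m'\ge4$, the level error is therefore at most $n^{-7/2}$ up to logarithms, whatever the statistic.

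Neither remainder can be removed entirely by a test with nontrivial power. For the first, this is the argument of [18]. For the second, take distinct design points and responses in $\{-1,1\}$. The rejection probability is a polynomial in the mean vector. Exactness over a Hölder ball makes it constant on an open set, and hence everywhere.

#### 3.2.3. Power against local alternatives

Let $J$ be the matrix that assigns to each observation of group 1 the value of its cell. The counterpart of $T$ is $F(W)=\|HJW\|^2$, the squared norm of the spline fitted to the contrasts.

**C5.** The pairs of covariates and group labels are i.i.d. from a fixed law. Both groups have positive probability and continuous positive covariate densities on $[0,1]^d$. Condition C1 holds given the design.

**C6.** The cells are congruent cubes refining the knot grid, and $L\ge1$. With $N=n/G$,
$$K\to\infty,\quad \frac KG\to0,\quad\frac{N}{\log n}\to\infty,\quad\frac kN\to0,\quad\theta\to0,\quad\frac{L^2N}{k^2\theta^2}\to0.$$

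**C7.** The functions $g_1,g_2$ may depend on $n$. Each is within uniform distance $\rho$ of $\mathcal S$, where $n\rho^2=o(\sqrt K)$, and $n\|g_1-g_2\|_\infty^2=O(\sqrt K)$.

Condition C6 can be met whenever $K\to\infty$ and $K(L^2+\log n)=o(n)$. Choose $L^2+\log n\ll N\ll n/K$, and then take $\theta\asymp k/N\asymp(L^2/N)^{1/5}$.

**Theorem 4.** *Assume C5–C7, let $F(W)=\|HJW\|^2$, and let $B\to\infty$. Then*
$$\hat p=1-\Phi\Big(\frac{T-\operatorname{tr}(A\Sigma)}{\tau}\Big)+o_p(1).$$
*For fixed $\alpha\in(0,1)$, the power given the design is*
$$\Phi\Big(\tau^{-1}\sum_{i\in I_1}\{g_1(x_i)-g_2(x_i)\}^2-\Phi^{-1}(1-\alpha)\Big)+o_p(1).$$

The leading term of $\hat p$ is the p-value of the original statistic with all variances known. It contains none of the auxiliary random variables, so the randomization affects the decision with probability tending to zero.

#### 3.2.4. Several groups and correlated data

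The exactness statement extends to any number of groups and to repeated measurements. Suppose that subjects are independent, and that their errors are centered, bounded by $L$ and arbitrarily dependent within subjects. Let the null hypothesis place the mean vector in a known linear space.

Divide the subjects into batches $c$, and each batch into blocks $j$. Let $Z_{cj}\in\mathbb R^q$ be a linear function of the block's responses that vanishes on that space. Let $\lambda_c$ be $L$ times the largest sum of absolute coefficients in a block. By Theorem 2(a), the vectors $W_c$ are independent and symmetric, so Steps 4 and 5 are exact. We make no power claim for this extension.

## 4. Discussion

Theorem 1 separates two sources of level error in the standard procedure. Shrinkage of the pooled residuals contributes at order $K^{3/2}/n$, and the kurtosis of the multipliers contributes at order $K/n$. For this statistic, the second effect outweighs any benefit from matching the third moment.

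Theorems 2–4 show that exact sign-flip inference does not need symmetric errors. A known bound can replace symmetry, with no first-order loss of local power for the spline comparison.

The results have limitations. The constants in Theorem 1 depend on $B$. Theorem 4 concerns the $L_2$ statistic, although Theorem 3 covers every statistic of the contrasts. The relative cost of symmetrization decreases slowly, and we have not studied its size in small samples. It is also open whether a nonlinear symmetrizing scheme can reduce the added variance from order $k^{2/3}$ to a constant.

## Appendices

## A. Proof of Theorem 1

Put $h=K/n$, $\ell=\log n$ and $\eta=h+\rho^2/h$. The expansion in (a) is trivial when $n\rho^2>\sqrt K$, so we may assume $\eta\to0$.

Let $f$ be a best spline approximation to $g$. Put $d_i=g(x_i)-f(x_i)$, $e_i=\epsilon_i+d_i$ and $\hat e=(I-P)e$. Both $S$ and $I-P$ annihilate a common spline, so the observed and resampled statistics are
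$$T_0=e'Ae,\qquad T_b=\sum_{i,j}a_{ij}V_i^{(b)}V_j^{(b)}\hat e_i\hat e_j\quad(1\le b\le B).$$

### A.1. Matrix and cumulant bounds

**Lemma 1.** *Under C2, the matrices $H,S,A,P$ have entries $O(h)$ and bounded absolute row and column sums. Moreover $p_{ii}\asymp h$, $\operatorname{tr}A\asymp K$ and $\tau^2\asymp K$.*

*Proof.* At most $m^d$ B-splines are nonzero on a knot cube, and they sum to one there. By C2, each cube therefore contains $O(1/h)$ observations, and $p_{ii}\asymp h$.

Let $R$ be $R_1$, $R_2$ or $R_1+R_2$. For small $c$,
$$R^{-1}=ch\sum_{r\ge0}(I-chR)^r,$$
and $\|I-chR\|$ is bounded away from one. The $r$th term vanishes between multi-indices at sup-distance more than $rm$. As in [26], the entries of $R^{-1}$ are thus $O(h)$ and decay geometrically. This gives the bounds for $H,S,P$, and hence for $A=S'S$.

Finally, $SS'\succeq H$, both matrices have rank $K$, and $\tau^2=2\|S\Sigma S'\|_F^2$. ∎

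Let $\kappa_r^\circ=2^{r-1}(r-1)!\operatorname{tr}\{(A\Sigma)^r\}$ be the $r$th cumulant of $\epsilon'A\epsilon$ for Gaussian errors. By Lemma 1, $|\kappa_r^\circ|\le(Cr)^{r}K$.

We also need a sparse version of $T_b$. For $0<\gamma\le1/2$, assign each index independently to a set $\mathcal I$, a set $\mathcal J$ or neither, with probabilities $\gamma,\gamma,1-2\gamma$. Let the $\tilde V_i$ be independent, each a difference of two independent copies of $V$. Define
$$Q_\gamma=\gamma^{-1}\sum_{i\in\mathcal I,\,j\in\mathcal J}a_{ij}\tilde V_i\tilde V_j\hat e_i\hat e_j.$$

**Lemma 2.** *Under C1–C3 with $\eta\le1$, for all $r\ge2$ and $b_1,\dots,b_r\in\{0,\dots,B\}$,*
$$\big|\operatorname{cum}(T_{b_1},\dots,T_{b_r})-1\{b_1=\dots=b_r\}\kappa_r^\circ\big|\le(Cr)^{Cr}K\eta, \tag{2}$$
$$|\kappa_r(Q_\gamma)|\le(Cr)^{Cr}K\max(1,h/\gamma)^{r-2}. \tag{3}$$

*Proof.* Expand every $\hat e_i$ as $e_i-\sum_jp_{ij}e_j$. This gives at most $4^r$ terms. In each term, represent each quadratic form by a path with one $a$-edge, possibly extended at either end by a $p$-edge. The nodes carry summation indices. Each end of the path carries a factor $e$. In a resampled form, each end of the $a$-edge also carries a multiplier.

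By the Leonov–Shiryaev formula [27], the joint cumulant of these products is a sum over the partitions of their factors that connect all $r$ products. Each summand is the product of the cumulants of its blocks. There are at most $(4r)^{4r}$ partitions.

A block contributes zero unless its factors have the same index and are all errors or all multipliers. Singleton multipliers contribute zero, and singleton errors contribute at most $\rho$ in absolute value. Any other block of size $q$ contributes at most $(Cq)^q$.

Merge nodes that share a block. The result is a connected multigraph with $v$ vertices and $u\le3r$ edges. Bound the edges outside a spanning tree by $Ch$, and sum along the tree using Lemma 1. The sum of the absolute edge weights over all indices is at most
$$nC^uh^{u-v+1}=C^uKh^{u-v}.$$

Let $l$ be the number of vertices of degree one and $l'$ the number of singleton errors. A vertex of degree one is an unmerged end of a path, so $l\le l'$. Let $x$ be the sum of $(\text{degree}-2)$ over the remaining vertices. Then $2(u-v)=x-l$. The contribution of the partition is at most $(Cr)^{Cr}K$ times
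$$h^{(x-l)/2}\rho^{l'}=h^{(x+l'-l)/2}(\rho^2/h)^{l'/2}\le\eta^{(x-l)/2+l'}. \tag{4}$$
The last exponent is a nonnegative integer, and it is zero only if $x=l'=0$.

In that case every vertex has degree two. A node carrying a multiplier must be merged with another node, so it cannot have a $p$-edge. There are consequently no $p$-edges, and each vertex consists of two nodes whose errors are paired. Their multipliers are either both absent or paired within the same resample. Connectivity forces $b_1=\dots=b_r$, and these pairings sum to $\kappa_r^\circ$. This proves (2).

For (3), use the multipliers $\gamma^{-1/2}\tilde V_i1\{i\in\mathcal I\}$ and $\gamma^{-1/2}\tilde V_i1\{i\in\mathcal J\}$. Their joint cumulants of order $q$ are at most $(Cq)^q\gamma^{1-q/2}$. A partition with $v_1$ multiplier blocks thus gains a factor $\gamma^{v_1-r}$.

Since $\mathcal I$ and $\mathcal J$ are disjoint, we may set $a_{ii}=0$. This gives $2\le v_1\le r$. The degree of a vertex is at least the number of multipliers it carries, so $x\ge2(r-v_1)$. The left side of (4) is at most $h^{x/2}$. The combined factor is therefore at most $(h/\gamma)^{r-v_1}$, which proves (3). ∎

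### A.2. Characteristic functions

Put $M=2\lceil\ell^3\rceil$.

**Lemma 3.** *For every $C_2$ there is $C_1$ with the following property for large $n$. Suppose that $X$ is centered and its cumulants satisfy $|\kappa_r|\le(C_2r)^{C_2r}\ell^{-C_1(r-2)}$ for $r\ge2$. Then $\mathcal E(z)=\sum_{r=3}^M\kappa_rz^r/r!$ has modulus at most one on $|z|\le2\ell$, and*
$$\sup_{|t|\le\ell}\big|Ee^{itX}-e^{-\kappa_2t^2/2+\mathcal E(it)}\big|\le e^{-\ell^2},\qquad \Pr(|X|>2M)\le e^{-\ell^2}.$$

*Proof.* Choose $C_1$ so that
$$(C_2r)^{C_2r}(2\ell)^r\le\ell^{(C_1-1)(r-2)}\qquad(3\le r\le M). \tag{5}$$
This bounds $\mathcal E$. By Cauchy's estimate, the Taylor coefficients $c_r$ of $\exp\{\kappa_2z^2/2+\mathcal E(z)\}$ satisfy $|c_r|\le e^{C\ell^2}(2\ell)^{-r}$. For $r\le M$ they equal $EX^r/r!$.

Since $M$ is even, both functions being compared are within $2^{1-M}e^{C\ell^2}$ of their common Taylor polynomial of degree $M-1$. Markov's inequality for $X^M$ gives the tail bound. ∎

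Define four vectors in $\mathbb R^B$:

- $\Xi_1$ has coordinates $(T_0-T_b)/\tau$.
- $\Xi_2$ is Gaussian, with the mean and covariance of $\Xi_1$.
- $\Xi_3$ is formed like $\Xi_1$ from $B+1$ independent copies of $\epsilon'A\epsilon$ with $\epsilon\sim N(0,\Sigma)$.
- $\Xi_4$ has coordinates $Z_0-Z_b$, for independent standard normal $Z_0,\dots,Z_B$.

Let $\mathcal H$ be the set of vectors with at least $j_\alpha$ positive coordinates. Then $\alpha_n=\Pr(\Xi_1\in\mathcal H)$. Exchangeability gives $\Pr(\Xi_3\in\mathcal H)=\Pr(\Xi_4\in\mathcal H)=\alpha$.

The mean of $\Xi_1$ is $\delta\mathbf 1$, where $\delta=(ET_0-ET_1)/\tau$. By (2), its covariance is $I+\mathbf1\mathbf1'+O(\eta)$.

**Lemma 4.** *We have $|\alpha_n-\Pr(\Xi_2\in\mathcal H)|\le C\ell^C(\eta+|\delta|)/\sqrt K$.*

*Proof.* Let $\varphi_a$ be the characteristic function of $\Xi_a$, and put $\psi=\varphi_1-\varphi_2-\varphi_3+\varphi_4$. We call terms of order $e^{-c\ell^2}$ negligible.

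*Low frequencies.* Suppose $\|t\|_\infty\le\ell$. By (2) and C4, Lemma 3 applies to the centered linear combinations of $\Xi_1$ and $\Xi_3$ with coefficients bounded by one. Up to negligible terms, $\varphi_1=\varphi_2e^{\mathcal E_1}$ and $\varphi_3=\varphi_4e^{\mathcal E_3}$. Inequalities (2) and (5) give
$$|\mathcal E_1-\mathcal E_3|\le2\eta\ell^{C_1}/\sqrt K,\qquad|\mathcal E_3|\le2\ell^{C_1}/\sqrt K.$$
Also $|\varphi_2-\varphi_4|\le C(\ell|\delta|+\ell^2\eta)$. Up to a negligible term,
$$\psi=\varphi_2(e^{\mathcal E_1}-e^{\mathcal E_3})+(\varphi_2-\varphi_4)(e^{\mathcal E_3}-1).$$
Hence $|\psi(t)|\le C\ell^C(\eta+|\delta|)/\sqrt K$.

*High frequencies.* Put $t_*=\sqrt K/(h\ell^{C_1})$, and suppose $\ell<|t_b|=\|t\|_\infty\le t_*$. For a symmetric matrix $(q_{ij})$ and disjoint sets $\mathcal I,\mathcal J$, applying the Cauchy–Schwarz inequality first in the $\mathcal I$ variables and then in the $\mathcal J$ variables gives
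$$\Big|E\exp\Big(\mathrm i\sum_{i,j}q_{ij}V_iV_j\Big)\Big|^4\le E\exp\Big(2\mathrm i\sum_{i\in\mathcal I,\,j\in\mathcal J}q_{ij}\tilde V_i\tilde V_j\Big).$$
Apply this to the $b$th resample given $e$, using the random sets above with $\gamma=\ell/(2|t_b|)$. The resamples are conditionally independent, so Jensen's inequality yields
$$|\varphi_1(t)|^4\le|E\exp(\mathrm i\ell Q_\gamma/\tau)|.$$

The variable $Q_\gamma$ is centered. Since $\|\hat e_i-\epsilon_i\|_{L_4}\le C(\sqrt h+\rho)\to0$,
$$\operatorname{Var}Q_\gamma=4\sum_{i\ne j}a_{ij}^2E(\hat e_i^2\hat e_j^2)\ge cK.$$
Moreover $\max(1,h/\gamma)\le\sqrt K\ell^{-C_1}$. By (3) and Lemma 3, $\varphi_1(t)$ is negligible. So are $\varphi_2(t)$ and $\varphi_4(t)$.

If $\mu_j$ are the eigenvalues of $A\Sigma$, then for every $t$,
$$|\varphi_3(t)|\le\prod_j(1+4t_b^2\mu_j^2/\tau^2)^{-1/4}\le(1+ct_b^2/K)^{-cK}.$$
Thus $\varphi_3(t)$ is negligible in the present range. The same bound shows that the coordinates of $\Xi_3$ have uniformly bounded densities, as do those of $\Xi_2$ and $\Xi_4$.

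*Smoothing.* Put $\omega=\ell/t_*$. Let $\Omega$ be the union of the cubes of half-width $3M$ centered at $0$ and $\delta\mathbf1$. For a standard normal vector $\mathbf Z$, define
$$f_\pm(x)=\Pr\{x+\omega\mathbf Z\in(\mathcal H\mp\omega\ell\mathbf1)\cap\Omega\}.$$
The set $\mathcal H$ is increasing in each coordinate. By the tail bound of Lemma 3,
$$Ef_-(\Xi_1)\le\alpha_n\le Ef_+(\Xi_1)$$
up to negligible terms. For $a=2,3,4$, the density bounds give $Ef_\pm(\Xi_a)=\Pr(\Xi_a\in\mathcal H)+O(\omega\ell)$.

The Fourier transforms of $f_\pm$ are bounded by $C\ell^{3B}e^{-\omega^2\|t\|^2/2}$, whose integral over $\|t\|_\infty>t_*$ is negligible. Fourier inversion and the bounds on $\psi$ now give
$$|Ef_\pm(\Xi_1)-Ef_\pm(\Xi_2)-Ef_\pm(\Xi_3)+Ef_\pm(\Xi_4)|\le C\ell^C(\eta+|\delta|)/\sqrt K.$$
Since $\omega\ell\le\ell^C\eta/\sqrt K$, the lemma follows. ∎

### A.3. Completion of the proof

*Part (a).* Writing $\mathbf d=(d_i)$, we have $ET_0=\operatorname{tr}(A\Sigma)+\mathbf d'A\mathbf d$ and $ET_1=\sum_ia_{ii}E\hat e_i^2$, where
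$$E\hat e_i^2=\sigma_i^2-2p_{ii}\sigma_i^2+\sum_jp_{ij}^2\sigma_j^2+\{(I-P)\mathbf d\}_i^2.$$
Hence $\delta=\delta_n+O(n\rho^2/\sqrt K)$. The identity $\sum_jp_{ij}^2=p_{ii}$ and Lemma 1 give $\delta_n=O(h\sqrt K)$.

The total variation distance between $\Xi_2$ and $\Xi_4+\delta\mathbf1$ is $O(\eta)$. Lemma 4 therefore gives $\alpha_n=\Psi(\delta)+O(\eta\ell^C)$. Since $\Psi$ is Lipschitz, this is the stated expansion.

Under the variance condition, $2p_{ii}\sigma_i^2-\sum_jp_{ij}^2\sigma_j^2\ge cp_{ii}$, so $\delta_n\asymp h\sqrt K$. For $\delta>0$ we have $\Psi(\delta)-\alpha\asymp\min(1,\delta)$. When $\rho=o(h)$, C4 makes both remainders $o(\min(1,h\sqrt K))$.

*Part (b).* Lemmas 2–4 hold with $P$ replaced by zero, and now $\rho=\delta=0$. We have
$$T_0-T_b=\sum_{i\ne j}a_{ij}\epsilon_i\epsilon_j(1-V_i^{(b)}V_j^{(b)})+\sum_ia_{ii}\epsilon_i^2\{1-(V_i^{(b)})^2\}.$$
Put
$$\tau_0^2=2\sum_{i\ne j}a_{ij}^2\sigma_i^2\sigma_j^2=\tau^2\{1+O(h)\},\qquad v=(EV^4-1)\sum_ia_{ii}^2E\epsilon_i^4.$$
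The differences have variance $2\tau_0^2+v$ and covariance $\tau_0^2$. Thus
$$\Pr(\Xi_2\in\mathcal H)=E\Phi\big\{-(1+v/\tau_0^2)^{1/2}Z_*\big\}.$$
Expanding in $v/\tau_0^2=O(h)$ and applying Lemma 4 gives the formula.

Lemma 1 and the Cauchy–Schwarz inequality give $\sum_ia_{ii}^2\asymp K^2/n$. Finally, the density of $Z_*$ is proportional to $\Phi^{j_\alpha-1}(1-\Phi)^{B-j_\alpha}\phi$. For $\alpha<1/2$ it is larger at $z>0$ than at $-z$, so $c_*>0$. ∎

## B. Proof of Theorem 2

*Part (a).* Fix a smooth even function $\chi$ of compact support that equals one on $[-2,2]$. Define
$$f(v)=\frac1\pi\int_0^\infty(s-\sin s)\,\chi(s/\theta)\sin(sv)\,ds.$$
The function $f$ is odd. By Fourier inversion,
$$\int f(v)\sin(sv)\,dv=s-\sin s\qquad(|s|\le2\theta).$$

Each derivative of $u\mapsto\theta^{-3}(\theta u-\sin\theta u)\chi(u)$ is bounded uniformly in $\theta\le1$. Rescaling and integrating by parts gives $|f(v)|\le C\theta^4(1+\theta|v|)^{-6}$. Consequently
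$$\int|v|^r|f(v)|\,dv\le C\theta^{3-r}\qquad(0\le r\le4). \tag{6}$$

Put $p=\int|f|$, and choose $\theta_0$ so that $p\le1$. Let $U_0$ have an atom of mass $1/(1+p)$ at one, and otherwise the density $(f+|f|)/(1+p)$. This is a probability law because $\int f=0$. Since $|f|$ is even,
$$E\sin(sU_0)=\frac{\sin s+(s-\sin s)}{1+p}=\frac s{1+p}\qquad(|s|\le2\theta).$$
Set $U=(1+p)U_0$. The first identity in (1) follows, and differentiating it at zero gives $EU=1$. The moment bounds follow from (6).

If $\lambda=0$, then $W=0$. Otherwise the characteristic function of $W$ is
$$E\exp(\mathrm i\lambda t'\mathbf D/\theta)\prod_{j=1}^kE\exp(\mathrm iU_jt'Z_j).$$
The first factor is real and vanishes unless $\|t\|_\infty\le\theta/\lambda$. For such $t$ we have $|t'Z_j|\le\theta$. Conditioning on $Z_j$ and using (1),
$$\operatorname{Im}E\exp(\mathrm iU_jt'Z_j)=E\sin(U_jt'Z_j)=E(t'Z_j)=0.$$
The characteristic function is therefore real everywhere, and $W$ is symmetric.

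For $q=1$,
$$E\Big(W-\sum_jZ_j\Big)^2=\operatorname{Var}U\sum_jEZ_j^2+\frac{\lambda^2}{\theta^2}ED^2\le C\lambda^2(k\theta+\theta^{-2}),$$
which gives the stated bound.

*Part (b).* For random signs, the cost is $k\operatorname{Var}\tilde U+E\tilde D^2$, which we may assume finite. Taking all $Z_j=0$ shows that $\tilde D$ is symmetric. Its characteristic function is positive at $t=\{1+(E\tilde D^2)^{1/2}\}^{-1}$, because $\cos x\ge1-x^2/2$.

For $z\in(0,1]$, let $Z_1$ equal $z$ with probability $1/(1+z)$ and $-1$ otherwise. Set the other $Z_j$ to zero. Symmetry of $\tilde W$ forces
$$E\sin(tz\tilde U)=zE\sin(t\tilde U).$$
Dividing by $z$ and letting $z\to0$ gives $E\sin(t\tilde U)=t$. Taylor expansion about $\tilde U=1$ now yields
$$t^3/8\le t-\sin t=E\sin(t\tilde U)-\sin t\le t^2\operatorname{Var}(\tilde U)/2.$$
The cost is therefore at least $kt/4+(1/t-1)^2$. For $0<t\le1$ this is at least $ck^{2/3}$. ∎

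## C. Proof of Theorem 3

We condition on the blocks.

*The exact case.* Suppose $|\epsilon_i|\le L$ and $\rho_G=0$. Then the variables $Z_{cj}=\gamma_{cj}'\epsilon$ are independent, centered and bounded by $\lambda_c$. By Theorem 2, the $W_c$ are independent and symmetric.

Thus $W$ has the law of $s^{(0)}\circ W$ for a further independent sign vector $s^{(0)}$. The vectors $s^{(0)},s^{(1)}\circ s^{(0)},\dots,s^{(B)}\circ s^{(0)}$ are i.i.d., so the $B+1$ values in Step 4 are exchangeable. The randomized rank is uniform.

It remains to bound the total variation distance from the general law of $W$ to a law of this kind.

*Unbounded errors.* Put $\epsilon_i'=\epsilon_i1\{|\epsilon_i|\le L\}$ and $\mu_i=E\epsilon_i'$. Independently, with probability $|\mu_i|/(L+|\mu_i|)$, replace $\epsilon_i'$ by $-L\operatorname{sign}(\mu_i)$. The resulting variable is centered and bounded by $L$. It differs from $\epsilon_i$ with probability at most
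$$\Pr(|\epsilon_i|>L)+|\mu_i|/L\le\frac2LE\big[|\epsilon_i|1\{|\epsilon_i|>L\}\big].$$
Summing over $i$ gives the first remainder.

*General $g$.* Replace $g$ by its best piecewise polynomial approximation. This changes $Z_{cj}$ by at most $\lambda_c\rho_G/L$. Cells with $\lambda_c=0$ are unaffected. In the other cells, given the errors and multipliers, the change is equivalent to shifting $D_c$ by an amount $u_c$ with
$$|u_c|\le(\theta\rho_G/L)\sum_j|U_{cj}|.$$

The square root of the density of $D$ has a square integrable derivative. A shift by $u_c$ therefore has squared Hellinger distance at most $Cu_c^2$. The total variation distance for all cells is at most
$$CE\Big(\sum_cu_c^2\Big)^{1/2}\le C\theta k\sqrt G\rho_G/L.\qquad∎$$

## D. Proof of Theorem 4

Put $h=K/n$. Let $\Gamma^\circ$ and $\Gamma$ be the $G\times n$ matrices with rows $w_c'$ and $\sum_j\gamma_{cj}'$. Put $\tilde S=HJ\Gamma$, and let $\mu$ be the mean of $Y$ given the design.

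### D.1. Approximation of the smoother

We first show that
$$\|\tilde S\|=O_p(1),\qquad\|\tilde S-S\|_F^2=o_p(K),\qquad\|\tilde S\mu-S\mu\|^2=o_p(\sqrt K). \tag{7}$$

Let $p_1,p_2$ be the covariate densities multiplied by the group probabilities, and let $x_c$ be the center of cell $c$. By Chernoff's bound and C6, with probability tending to one the group counts satisfy
$$n_{1c}=\{1+o(1)\}Np_1(x_c),\qquad n_{2c}=\{1+o(1)\}Np_2(x_c)$$
uniformly in $c$. We work on this event.

A B-spline varies by $O\{(K/G)^{1/d}\}=o(1)$ on a cell. The banded matrices $R_1,R_2$ are therefore within $o(1/h)$ of their expectations, and stability of the B-spline basis gives C2. Since $\|J\|=O(N^{1/2})$ and $\|\Gamma\|=O(N^{-1/2})$, the first claim in (7) holds.

Write
$$HJ\Gamma^\circ=X_1R_1^{-1}[\,\tilde X_1',\ -\tilde X_2'\,].$$
For an observation of group $a$ in cell $c$, the row of $\tilde X_a$ is the sum of the rows of $X_1$ in that cell, divided by $n_{ac}$. Let $\Lambda$ be diagonal, with entries $p_1/p_2$ evaluated at one point of the support of each B-spline. The count estimates and uniform continuity give
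$$\|\tilde X_1-X_1\|+\|\tilde X_2-X_2\Lambda\|=o(h^{-1/2}),\qquad\|R_1-\Lambda R_2\|=o(h^{-1}).$$
Indeed, the first two matrices have entries $o(1)$, with $O(1)$ nonzero entries per row and $O(1/h)$ per column. The third is banded with entries $o(1/h)$. It follows that $\|R_1^{-1}\Lambda-R_2^{-1}\|=o(h)$ and $\|HJ\Gamma^\circ-S\|=o(1)$. The latter matrix has rank at most $K$, so its squared Frobenius norm is $o(K)$.

Let $\Pi_c$ be the blockwise polynomial projection in cell $c$, and put $\zeta_c=\|\Pi_cw_c\|^2/\|w_c\|^2\in[0,1]$. Let $z_c$ be the indicator vector of group 1 in that cell. Then
$$z_c-\bar z_c\mathbf1=w_c/\|w_c\|^2.$$
Given the pooled covariates and the blocks, the labels are independent with means $p_1(x_i)/\{p_1(x_i)+p_2(x_i)\}$. The projection of the centered labels thus has expected squared norm at most $\operatorname{rank}\Pi_c=O(k)=o(N)$. On the count event, these means differ from $\bar z_c$ by $o(1)$. Hence $G^{-1}\sum_c\zeta_c=o_p(1)$.

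The rows of $\Gamma-\Gamma^\circ$ have disjoint supports, and each column of $HJ$ has squared norm $O(N^2h)$. Therefore
$$\|HJ(\Gamma-\Gamma^\circ)\|_F^2\le CNh\sum_c\zeta_c=o_p(K),$$
which proves the second claim.

Let $f_1,f_2\in\mathcal S$ be the approximations in C7, and put $\Delta=f_1-f_2$. The matrix $\Gamma$ annihilates $f_2$. Its $c$th row has $\ell_1$ norm $O(1)$ and maps $z_c$ to $1-\zeta_c$. By Markov's inequality for polynomials, $\Delta$ varies by $o(\|\Delta\|_\infty)$ on a cell. Thus
$$(\Gamma\mu)_c=(1-\zeta_c)\Delta(x_c)+o(\|\Delta\|_\infty)+O(\rho).$$
Since $H$ fixes $(\Delta(x_i))_{i\in I_1}$, both $\tilde S\mu$ and $S\mu$ are within squared distance $o_p(\sqrt K)$ of this vector. This proves (7).

We now condition on the design and the blocks. By passing to subsequences, we may treat these estimates as deterministic.

### D.2. The observed statistic

Put $\tilde A=J'HJ/N$. By Lemma 1, its entries are $O(K/G)$ and its absolute row sums are bounded. Hence $\|\tilde A\|_F^2=O(K)$. Define
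$$Q(y)=\sum_{c\ne c'}\tilde a_{cc'}y_cy_{c'}.$$
Sign changes leave the diagonal part of $F$ unchanged, so $\hat p$ can be computed from $Q(y)$ with $y=\sqrt NW$.

Write $y=u+\xi+\nu$, where $u=\sqrt N\Gamma\mu$ and $\xi=\sqrt N\Gamma\epsilon$. The pairs $(\xi_c,\nu_c)$ are independent and centered. By C1 and C7, $E\xi_c^4=O(1)$ and $u_c^2=O(\sqrt K/G)$.

The block contrasts satisfy $\|\gamma_{cj}\|_2=O\{(kN)^{-1/2}\}$ and $\|\gamma_{cj}\|_1=O(1/k)$. Hence $EZ_{cj}^4=O\{(kN)^{-2}\}$ and $\lambda_c=O(L/k)$. By (1) and C6, uniformly in $c$,
$$E\nu_c^4\le C\Big\{\theta^2+\frac1{k\theta}+\Big(\frac{L^2N}{k^2\theta^2}\Big)^2\Big\}\to0.$$
Independence across cells gives
$$E\{Q(y)-Q(u+\xi)\}^2\le C\max_cE\nu_c^2\,\big(\|\tilde A\|_F^2+\|u\|^2\big)=o(K).$$

Next,
$$Q(u+\xi)=\|\tilde SY\|^2-\sum_c\tilde a_{cc}(u_c+\xi_c)^2.$$
The last sum has mean $\operatorname{tr}(\tilde S\Sigma\tilde S')+o(\sqrt K)$ and variance $O(K^2/G)=o(K)$.

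By (7), the quadratic form $\epsilon'(\tilde S'\tilde S-S'S)\epsilon$ has variance $o(K)$. The terms of $\|\tilde SY\|^2$ and $\|SY\|^2$ that are linear in $\epsilon$ have variance $O(\sqrt K)$. Their constant terms differ by $o(\sqrt K)$. Consequently
$$Q(y)=T-\operatorname{tr}(A\Sigma)+o_p(\sqrt K). \tag{8}$$

### D.3. The resampling distribution

Given $y$, we have $Q(s\circ y)=s'\mathbf Ms$, where $\mathbf M$ has zero diagonal and off-diagonal entries $\tilde a_{cc'}y_cy_{c'}$. Since $Ey_c^2=E\xi_c^2+o(1)$ and $Ey_c^4=O(1)$ uniformly,
$$2E\|\mathbf M\|_F^2=2\|\tilde S\Sigma\tilde S'\|_F^2+o(K)=\tau^2+o(K),$$
$$\operatorname{Var}\|\mathbf M\|_F^2\le C\sum_c\Big(\sum_{c'}\tilde a_{cc'}^2\Big)^2=O(K^2/G).$$
In each term of $\operatorname{tr}\mathbf M^4$, every $y_c$ appears to a power of at most four. The entry and row sum bounds then give $E\operatorname{tr}\mathbf M^4=O(K)$. Thus
$$2\|\mathbf M\|_F^2/\tau^2\to1,\qquad \|\mathbf M\|/\|\mathbf M\|_F\to0$$
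in probability.

By de Jong's theorem [28], if $\mathbf M$ is symmetric with zero diagonal and $\|\mathbf M\|/\|\mathbf M\|_F\to0$, then $s'\mathbf Ms/(\sqrt2\|\mathbf M\|_F)$ is asymptotically standard normal for independent random signs. The conditional distribution function of $Q(s\circ y)/\tau$ therefore converges uniformly to $\Phi$, in probability. Together with (8) and $B\to\infty$, this proves the formula for $\hat p$.

Finally,
$$T-\operatorname{tr}(A\Sigma)=\{\epsilon'A\epsilon-\operatorname{tr}(A\Sigma)\}+\sum_{i\in I_1}\{g_1(x_i)-g_2(x_i)\}^2+o_p(\sqrt K).$$
By (2) with $\rho=0$, the cumulants of the first term divided by $\tau$ converge to those of the standard normal law. This gives the power formula. ∎
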